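# The vertex test for LASSO consistency can be wrong by a polynomial factor on nonuniform linear arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

In this report we ask how the noiseless consistency of the LASSO for Direction Of Arrival (DOA) estimation can be checked on a grid. For $m$ sensors, (Panahi 2010) reduces the null space criterion to a finite test over the null vectors with at most $m+1$ nonzero entries. This test is exact for symmetric arrays, including the uniform one. We show that it does not extend to nonuniform linear arrays, even approximately.

Suppose that the test is allowed $m+k$ nonzero entries, with $1\le k\le m$. We prove that its worst error factor, over linear arrays and grids, lies between $(m/k)^{0.135}/54$ and $(3m/k)^{0.49}$. We also construct arrays and grids on which the original test accepts every set of up to $cm$ directions, for an absolute constant $c>0$, although two sources are not recovered.

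The cause is an explicit partial Fourier system in which every basic solution has an $\ell_1$ norm at least $m^{0.135}$ times the optimal one. Over all complex systems of $m$ equations, the worst such loss is $m^{\beta_*+o(1)}$ for a constant $0.135<\beta_*\le0.49$. We do not determine $\beta_*$.

**Keywords:** DOA, LASSO, Consistency analysis, Null space property, Basic solutions, Complex $\ell_1$ minimization.

## 1 INTRODUCTION

A standard approach to DOA estimation samples the directions on a grid and seeks the explanation of the data with the least $\ell_1$ norm (Malioutov *et al.* 2005). Without noise, a set of directions is recovered for all amplitudes exactly when every nonzero null vector of the steering matrix has less than half of its $\ell_1$ norm on that set (Donoho and Huo 2001, Foucart and Rauhut 2013). Section 6.1.2 of (Panahi 2010) turns this condition into a finite computation. It treats the unit $\ell_1$ ball of the null space as a polytope and examines only its vertices. When any $m$ steering vectors are independent, these are the null vectors with $m+1$ nonzero entries. We call this the *vertex test*.

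For real matrices the reduction is correct (Rockafellar 1969). It remains correct for complex amplitudes when the null space has a real basis (Foucart and Gribonval 2010), and this covers the uniform array used in the simulations of (Panahi 2010). A general array, however, has a complex null space whose unit ball is not a polytope. A classical Carathéodory argument then needs up to $2m+1$ entries (Rivlin and Shapiro 1961). It is also known that complex null vectors of minimal support do not determine the phase patterns of the others (Anderson and Delucchi 2012). These facts do not tell us how large the error of the test can be.

The closest quantitative work comes from geometry. With $m$ independent equations and $m+1$ unknowns, complex $\ell_1$ minimization is the Fermat–Weber problem in the plane, and passing to a vertex means choosing the center among the given points. Regular polygons then lose a factor approaching $4/\pi$ (Fekete and Meijer 2000), and the loss never exceeds $1.3631$ (Dumitrescu *et al.* 2008). We know of no earlier example with a loss above $4/\pi$, in any dimension. In the other direction, the column elimination used for least squares (Avron and Boutsidis 2013, Dereziński and Warmuth 2018) can be adapted to give a loss of order $\sqrt m$.

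In this work we show that the loss grows as a power of $m$, already for linear arrays, and that the power is strictly below $1/2$. The lower bound nests the square example of Fekete and Meijer inside itself. Amplifying a gap by recursive substitution is a familiar idea, for instance from the diamond graphs of (Newman and Rabinovich 2003). Here the recursion coincides with the radix-4 decimation of (Cooley and Tukey 1965), so it can be realized by deleting sensors from a uniform array.

## 2 NOTATION

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $m$, $N$ | numbers of sensors and of grid points |
| $\phi=\pi\cos\theta$ | electrical angle, taken modulo $2\pi$ |
| $\mathbf a(\phi)$, $\mathbf A$ | steering vector, and matrix of steering vectors on the grid |
| $\mathbf e_0$ | unit vector of the sensor at position $0$ |
| $\lVert\mathbf x\rVert_I$ | $\sum_{i\in I}\lvert x_i\rvert$ |
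| $\nu_{\mathbf A}(S)$ | dimension of the space of null vectors of $\mathbf A$ supported in $S$ |
| $\beta$ | $\log_4\frac{1+\sqrt2}{2}=0.1357\ldots$ |

## 3 MODELING

In this chapter we define the test and its extension to larger supports. We then recall why it is exact for symmetric arrays.

### 3.1 Data Model

A *linear array* is a set $D$ of $m$ distinct integers, which are the sensor positions in half wavelengths. Its steering vector is $\mathbf a(\phi)=(e^{jd\phi})_{d\in D}$. A *grid* is any set of $N>m$ electrical angles. For one noiseless snapshot $\mathbf b$, the LASSO solves

$$\min_{\mathbf s\in\mathbb C^N}\|\mathbf s\|_1\quad\text{subject to}\quad\mathbf A\mathbf s=\mathbf b.\tag{3.1}$$

A solution of $\mathbf A\mathbf s=\mathbf b$ is *basic* if the columns on its support are linearly independent. As in (Panahi 2010), $\mathbf A$ is *$m$-ambiguous* if any $m$ of its columns are independent.

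### 3.2 The Vertex Test

**Definition 1.** Let $I$ be a nonempty set of linearly independent columns of a complex matrix $\mathbf A$. The *null space ratio* is

$$\kappa(\mathbf A,I)=\max\left\{\frac{\|\mathbf x\|_I}{\|\mathbf x\|_{I^c}}:\ \mathbf A\mathbf x=0,\ \mathbf x\ne0\right\}.$$

For $k\ge1$, $\kappa_k(\mathbf A,I)$ is the same maximum restricted to vectors with $\nu_{\mathbf A}(\operatorname{supp}\mathbf x)\le k$.

The set $I$ is recovered uniquely for all amplitudes if and only if $\kappa<1$. When $\kappa>1$, take a maximizer $\mathbf x$ and let its entries on $I$ be the true amplitudes. The remaining entries, negated, explain the same data with an $\ell_1$ norm that is smaller by the factor $\kappa$.

If $\mathbf A$ is $m$-ambiguous, a nonzero null vector with support $S$ has $\nu_{\mathbf A}(S)=|S|-m$. Thus $\kappa_k$ examines exactly the null vectors with at most $m+k$ nonzero entries. The vertex test, given by (6.40) and (6.41) of (Panahi 2010), computes $\kappa_1/(1+\kappa_1)$ and compares it with $1/2$.

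### 3.3 Symmetric Arrays

The following statement is essentially due to (Foucart and Gribonval 2010).

**Theorem 1.** *If $D$ is symmetric about some point, then $\kappa_1=\kappa$ for every grid and every $I$.*

*Proof.* Multiplying columns by unimodular numbers changes neither quantity, so we may move the center of symmetry to the origin. The null space is then closed under conjugation.

Every real null vector is a sum of real null vectors of minimal support whose signs agree with its own (Rockafellar 1969). It therefore satisfies $\|\mathbf x\|_I\le\kappa_1\|\mathbf x\|_{I^c}$. For a complex null vector, apply this to $\operatorname{Re}(e^{j\alpha}\mathbf x)$ and integrate, using $\int_0^{2\pi}|\operatorname{Re}(e^{j\alpha}z)|\,d\alpha=4|z|$. □

## 4 BASIC SOLUTIONS ON A THINNED ARRAY

In this chapter we construct a partial Fourier system whose basic solutions are all far from optimal. The estimate also covers supports that are only nearly independent, which we need in Chapter 5.

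### 4.1 The Array and Its Recursive Structure

**Definition 2.** For $P=4^L$, let $\Omega_L$ be the set of $p\in\{1,\dots,P-1\}$ whose last nonzero digit in base 4 is 2 or 3. For $\mathbf y$ indexed by $\mathbb Z_P$, put

$$\hat y(p)=\sum_l y_le^{2\pi jpl/P},\qquad f(\mathbf y)=\sum_ly_l,\qquad X_L=\{\mathbf y:\hat y(p)=0\text{ for all }p\in\Omega_L\}.$$

We have $|\Omega_L|=2(P-1)/3$ and $X_0=\mathbb C$. For $L\ge1$ we split $\mathbf y$ into four *children*, $y^{(r)}_l=y_{4l+r}$ for $r=0,\dots,3$.

**Lemma 1.** *Let $L\ge1$. Then $\mathbf y\in X_L$ if and only if all four children lie in $X_{L-1}$ and, for some $a,z\in\mathbb C$,*

$$f(\mathbf y^{(r)})=\tfrac14\,(a+zj^{-r}),\qquad r=0,\dots,3.\tag{4.1}$$

*In that case $a=f(\mathbf y)$, and $|y_l|\le(\sqrt2-1)\|\mathbf y\|_1$ for every $l$.*

*Proof.* For $0\le p<P/4$ and $t=0,\dots,3$,

$$\hat y(p+tP/4)=\sum_{r=0}^3j^{tr}e^{2\pi jpr/P}\,\hat y^{(r)}(p).$$

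If $p\ne0$, all four numbers $p+tP/4$ have the same last nonzero digit as $p$. Since the matrix $(j^{tr})$ is invertible, the constraints at these frequencies say exactly that each child lies in $X_{L-1}$. If $p=0$, the constrained values are $t=2,3$, and inverting the four-point transform gives (4.1). Summing (4.1) over $r$ gives $a=f(\mathbf y)$.

For $L=1$, (4.1) implies $y_r=\frac{1+j}2y_{r+1}+\frac{1-j}2y_{r-1}$. Hence $\sqrt2|y_r|\le\|\mathbf y\|_1-|y_r|$, which is the last claim. For larger $L$ it is inherited from the children. □

### 4.2 The Cost of a Small Support

We first need a scalar inequality.

**Lemma 2.** *For $2/3\le q\le1$ and $z\in\mathbb C$, we have $\sum_{r=0}^3|1+zj^r|^q\ge4$.*

*Proof.* Since $|1+zj^r|=|z|\,|1+z^{-1}j^{-r}|$, we may assume $t=|z|\le1$. For $C>0$ and $0<\sigma\le1$, the function

$$F(w)=(C+\sqrt w)^\sigma+(C-\sqrt w)^\sigma$$

is concave on $[0,C^2]$, because its power series has no positive coefficient after the constant term.

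Take $C=1+t^2$ and $\sigma=q/2$. The sum in question equals $F(4(\operatorname{Re}z)^2)+F(4(\operatorname{Im}z)^2)$, so it is at least

$$F(0)+F(4t^2)=2(1+t^2)^{q/2}+(1+t)^q+(1-t)^q.$$

The right side is concave in $t^2\in[0,1]$. It equals $4$ at $t=0$ and is at least $2^{4/3}+2^{2/3}>4$ at $t=1$. □

For $\mathbf y\in X_L$, we measure the freedom left in its support by

$$E(\mathbf y)=\dim\{\mathbf h\in X_L:\ f(\mathbf h)=0,\ \operatorname{supp}\mathbf h\subset\operatorname{supp}\mathbf y\}.$$

**Theorem 2.** *Every $\mathbf y\in X_L$ satisfies*

$$\|\mathbf y\|_1\ge\left(\frac{P}{1+3E(\mathbf y)}\right)^{\beta}|f(\mathbf y)|.\tag{4.2}$$

*Moreover, take the array $D=\{0\}\cup\Omega_L$ of $m=(2P+1)/3$ sensors, the grid $\phi_l=2\pi l/P$, and the data $\mathbf b=\mathbf e_0$. Then the optimal value of (3.1) is $1$, while the least $\ell_1$ norm of a basic solution is exactly $P^\beta\ge m^\beta$.*

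*Proof.* We prove (4.2) by induction, the case $L=0$ being trivial. We may assume $f(\mathbf y)=1$. Put

$$c_r=f(\mathbf y^{(r)}),\qquad n_r=1+3E(\mathbf y^{(r)}),\qquad n=1+3E(\mathbf y).$$

The induction hypothesis gives $\|\mathbf y\|_1\ge(P/4)^\beta\sum_r|c_r|n_r^{-\beta}$. It suffices to prove

$$\sum_r|c_r|\,n_r^{-\beta}\ge4^\beta n^{-\beta}.\tag{4.3}$$

By Lemma 1, any vector of the space defining $E(\mathbf y^{(r)})$, padded with zeros in the other children, belongs to the space defining $E(\mathbf y)$. Hence $E(\mathbf y)\ge\sum_rE(\mathbf y^{(r)})$, and in particular $n_r\le n$.

First, suppose that some $c_r$ is zero. By (4.1), the other three have moduli $\sqrt2/4$, $1/2$ and $\sqrt2/4$. Their sum is $4^\beta$, which gives (4.3).

Second, suppose that no $c_r$ is zero. The vector $\mathbf h$ with children $\mathbf h^{(r)}=j^{-r}\mathbf y^{(r)}/c_r$ lies in $X_L$, has $f(\mathbf h)=0$, and is supported in $\operatorname{supp}\mathbf y$. Its children have nonzero sums, so it is independent of the padded vectors. Thus $E(\mathbf y)\ge1+\sum_rE(\mathbf y^{(r)})$, which means $\sum_rn_r\le n$.

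Let $q=1/(1+\beta)$, so that $\beta q=1-q$ and $2/3<q<1$. Lemma 2 and Hölder's inequality give

$$4^{1-q}\le\sum_r|c_r|^q\le\Big(\sum_r|c_r|n_r^{-\beta}\Big)^q\Big(\sum_rn_r\Big)^{1-q}.$$

Raising this to the power $1/q$ proves (4.3), and hence (4.2).

For the stated array, the solutions of $\mathbf A\mathbf y=\mathbf e_0$ are the vectors $\mathbf y\in X_L$ with $f(\mathbf y)=1$. All of them have norm at least $1$, and the constant vector attains this value. The basic solutions are those with $E(\mathbf y)=0$, so by (4.2) their norm is at least $P^\beta$.

To attain this bound, take $a=1$ and $z=-1$ in (4.1). Let child $0$ vanish, and let each other child be $c_r$ times the vector constructed for $L-1$. The norm is then $P^\beta$. If $\mathbf h\in X_L$ has $f(\mathbf h)=0$ and lies in this support, its child $0$ vanishes. By (4.1) all its children have sum zero, so $\mathbf h=0$ by induction. □

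## 5 CONSISTENCY ANALYSIS

We now turn Theorem 2 into a failure of the vertex test. We arrange that a combination of two sources is seen by the sensor at $0$ alone. We then move the grid slightly, so that the steering matrix becomes $m$-ambiguous as the test assumes.

### 5.1 Adding Two Sources

Fix $P=4^L$ with $L\ge1$, a power of two $R$, and an odd number $M\ge3$. Put $Q=RP$ and

$$\Omega=\{1\le p<Q:\ R\nmid p\ \text{ or }\ p/R\in\Omega_L\}.$$

Let $X$ be the space of vectors on $\mathbb Z_Q$ whose $Q$-point transform vanishes on $\Omega$. The constraints with $R\nmid p$ force the period $P$. Hence $X$ consists of the $R$-fold repetitions of the vectors in $X_L$. With $f$ and $E$ defined on $X$ as before, (4.2) remains valid, and Lemma 1 gives

$$|y_l|\le(\sqrt2-1)\|\mathbf y\|_1/R.\tag{5.1}$$

We place one sensor at $0$. For every $p\in\Omega$ we place another at the unique $d\in\{1,\dots,MQ\}$ with

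$$d\equiv p\pmod Q,\qquad d\equiv1\pmod M.$$

This gives $m=Q-(P-1)/3$ sensors. The grid consists of $\phi_l=2\pi l/Q$ for $l\in\mathbb Z_Q$, together with $\phi_*=2\pi/M$. The matrix $\mathbf A$ has rank $m$, since the positions are distinct modulo $Q$. The source set is $I=\{0,*\}$.

With $\omega=e^{2\pi j/M}$ we have

$$\mathbf a(\phi_*)=\omega\,\mathbf a(\phi_0)+(1-\omega)\mathbf e_0.$$

The null vectors $\mathbf x$ of $\mathbf A$ therefore correspond linearly and bijectively to the vectors $\mathbf y\in X$, through

$$x_*=-\frac{f(\mathbf y)}{1-\omega},\qquad x_0=y_0-\omega x_*,\qquad x_l=y_l\quad(l\ne0).\tag{5.2}$$

**Lemma 3.** *For this matrix, $\kappa(\mathbf A,I)\ge1/\sin(\pi/M)$. On the other hand, if $\mathbf x$ is a nonzero null vector with $\nu_{\mathbf A}(\operatorname{supp}\mathbf x)\le k$, then every set $J$ of at most $R$ grid points satisfies*

$$\frac{\|\mathbf x\|_J}{\|\mathbf x\|_1}\le\sqrt2-1+\frac M2\left(\frac{4k}{P}\right)^\beta.\tag{5.3}$$

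*Proof.* Put $u=2/|1-\omega|=1/\sin(\pi/M)$, so that $1\le u\le M/2$. The constant vector $y_l=1/Q$ gives $\|\mathbf x\|_I\ge u-1/Q$ and $\|\mathbf x\|_{I^c}=1-1/Q$. Their ratio is at least $u$.

For the second claim, (5.2) gives $\|\mathbf x\|_1\ge\|\mathbf y\|_1$. Together with (5.1), it also gives

$$\|\mathbf x\|_J\le(\sqrt2-1)\|\mathbf y\|_1+2|x_*|.$$

If $x_*=0$, we are done. Otherwise, consider the vectors $\mathbf h$ in the space defining $E(\mathbf y)$ that also have $h_0=0$. They form a space of dimension at least $E(\mathbf y)-1$. Under (5.2) they become null vectors that are supported in $\operatorname{supp}\mathbf x$ and vanish at $*$. Since $\mathbf x$ itself is independent of them, $E(\mathbf y)\le k$. Now (4.2) yields

$$2|x_*|=u|f(\mathbf y)|\le\frac M2\left(\frac{1+3k}{P}\right)^\beta\|\mathbf y\|_1,$$

and (5.3) follows. □

### 5.2 Moving the Grid

A perturbation changes which columns are dependent, so it could create new vertices far from the old ones. This does not happen if the grid points are moved one at a time. Define

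$$V_k(\mathbf A)=\{\mathbf x:\ \mathbf A\mathbf x=0,\ \|\mathbf x\|_1=1,\ \nu_{\mathbf A}(\operatorname{supp}\mathbf x)\le k\}.$$

**Lemma 4.** *Take any linear array and grid, and any $k\ge1$ and $\eta>0$. The grid points can be moved by less than $\eta$ so that the new matrix $\mathbf A'$ is $m$-ambiguous and every vector of $V_k(\mathbf A')$ lies within $\ell_1$ distance $\eta$ of $V_k(\mathbf A)$.*

*Proof.* Let $\mathbf A(t)$ be obtained by replacing one point $\phi_i$ with $\phi_i+t$. The functions $e^{jd\phi}$ are analytic and linearly independent. Hence, for all small $t\ne0$, the new column lies outside every proper subspace of $\mathbb C^m$ spanned by other columns.

We claim that $V_k(\mathbf A(t))$ lies within $\eta/N$ of $V_k(\mathbf A)$ for all small $t\ne0$. If not, there are nonzero $t_n\to0$ and vectors $\mathbf x_n\in V_k(\mathbf A(t_n))$ at distance at least $\eta/N$ from $V_k(\mathbf A)$. After passing to a subsequence, they have a common support $S$ and a limit $\mathbf x$.

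If $i\notin S$, then $\mathbf x_n\in V_k(\mathbf A)$, which is a contradiction. If $i\in S$, the new column lies in the span of the columns in $S\setminus\{i\}$. Those columns must then span $\mathbb C^m$, so

$$\nu_{\mathbf A}(S)=|S|-m=\nu_{\mathbf A(t_n)}(S)\le k.$$

Thus $\mathbf x\in V_k(\mathbf A)$, which is again a contradiction.

Apply such a move to each of the $N$ points in turn. The distances add up to at most $\eta$. Among any $m$ final columns, each lies outside the span of those moved before it, so they are independent. □

If $\mathbf A$ has rank $m$, its null space varies continuously under these moves. Any strict lower bound on $\kappa(\mathbf A,I)$ is therefore preserved for small $\eta$.

### 5.3 Failure of the Test

**Theorem 3.** *Let $k\ge1$, let $M\ge5$ be odd, let $R\ge2$ be a power of two, and let $P=4^L\ge4k(6M)^{1/\beta}$. Take the array of Section 5.1, with $m=RP-(P-1)/3$ sensors in $[0,MRP]$. It has a grid of $RP+1$ points whose steering matrix is $m$-ambiguous and has the following properties.*

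1. *Every nonzero null vector with at most $m+k$ nonzero entries satisfies $\|\mathbf x\|_J<\|\mathbf x\|_{J^c}$ for every set $J$ of at most $R$ grid points.*
2. *Some pair $I$ of grid points has $\kappa>M/4$. In particular, for suitable amplitudes of these two sources, every solution of (3.1) has less than $4/M$ times the true $\ell_1$ norm.*

*Proof.* The right side of (5.3) is at most $\sqrt2-1+1/12<0.498$. Also $1/\sin(\pi/M)\ge M/\pi>M/4$. Apply Lemma 4 with a sufficiently small $\eta<0.002$. □

**Remark.** Fix $k=1$, $M=5$ and an admissible $P$, and let $R$ grow. The vertex test then accepts every set of up to $m/P$ directions, while two sources are not recovered. The constant $1/P$ is very small, but the test already gives a wrong answer on arrays of ordinary size.

**Example 1.** Take $L=1$, $R=8$ and $M=3$. There are 31 sensors, located at $0$ and at $1,4,7,\dots,94$ with $40$ and $64$ omitted. Lemma 3 gives $\kappa\ge2/\sqrt3>1.15$.

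The null space has dimension two, so $\kappa_1$ examines the null vectors that have a zero entry. There are three cases.

- If $x_*=0$, all $|y_l|$ are equal and the ratio is $1/31$.
- If $x_0=0$, then $|x_*|=|y_0|$. This value is repeated seven times outside $I$, so the ratio is at most $1/7$.
- If $y_l=0$ for some $l\neq0$, normalize $f(\mathbf y)=1$. Then $\|\mathbf y\|_1=(1+\sqrt2)/2$ and $y_0\in\{0,\frac1{16},\frac{1\pm j}{32}\}$.

In the last case the ratio is

$$\frac{\frac1{\sqrt3}+\left|y_0-\frac12+\frac{j}{2\sqrt3}\right|}{\frac{1+\sqrt2}2-|y_0|}.$$

It is largest at $y_0=(1+j)/32$, where it is below $0.985$. Hence the test accepts a pair that the LASSO does not recover for all amplitudes. By Lemma 4, this persists on a nearby grid with a 31-ambiguous matrix.

## 6 HOW LARGE THE ERROR CAN BE

In this chapter we bound the error of the test for every complex matrix. Starting from an extremal null vector, we remove one degree of freedom at a time. A plain least squares estimate of each step would give the exponent $1/2$, and the next lemma lets us go below it.

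### 6.1 Removing One Degree of Freedom

For $p\ge0$ and $z\in\mathbb C$, put $W(p,z)=(|p-z|-p)^2$.

**Lemma 5.** *If $p\ge|z|$, then $W(p,z)\ge\frac1{25}|z|^2+\frac15\operatorname{Re}(z^2)$.*

*Proof.* By homogeneity we may take $|z|=1$. With $c=\operatorname{Re}z$, the right side is $(10c^2-4)/25$, which is negative for $|c|\le3/5$. For $c<0$ we have $|p-z|-p\ge|c|$, which suffices.

For $c>3/5$, put $u=|1-z|$, so that $u^2=2-2c<4/5$. The triangle inequality gives $p-|p-z|\ge1-u>0$. Also

$$10c^2-4=6-10u^2+\tfrac52u^4\le6-8u^2.$$

Finally, $25(1-u)^2-(6-8u^2)=33u^2-50u+19$ is positive, since its discriminant is $-8$. □

**Lemma 6.** *Let $\mu_i>0$ be probability weights on a finite set. Let $V$ be a complex space of functions on this set, of dimension $e\ge1$, with $\sum_i\mu_iv(i)=0$ for all $v\in V$. Then some $v\in V$ takes the value $-1$ and satisfies*

$$\sum_l\mu_l|1+v(l)|\le1+\frac{0.49}{e}.$$

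*Proof.* Take an orthonormal basis $v_1,\dots,v_e$ of $V$ in $L^2(\mu)$, and put $K_{li}=\sum_av_a(l)\overline{v_a(i)}$. Then

$$\sum_i\mu_iK_{ii}=\sum_{i,l}\mu_i\mu_l|K_{li}|^2=e,\qquad\sum_l\mu_lK_{li}=0,$$

and

$$\sum_{i,l}\mu_i\mu_lK_{li}^2=\sum_{a,b}\Big|\sum_l\mu_lv_a(l)v_b(l)\Big|^2\ge0.\tag{6.1}$$

Whenever $K_{ii}>0$, the function $v(l)=-K_{li}/K_{ii}$ lies in $V$ and equals $-1$ at $i$. Write its cost as $\sum_l\mu_l|1+v(l)|=1+\delta_i$. The identity

$$2p\,(|p-z|-p+\operatorname{Re}z)=|z|^2-W(p,z),$$

together with $\sum_l\mu_lK_{li}=0$, gives

$$2K_{ii}^2\delta_i=\sum_l\mu_l\left(|K_{li}|^2-W(K_{ii},K_{li})\right).\tag{6.2}$$

If $K_{ii}=0$, then $K_{li}=0$ for all $l$, and (6.2) holds with $\delta_i=0$.

Since $|K_{li}|^2\le K_{ii}K_{ll}$, at least one of $K_{ii}$ and $K_{ll}$ is at least $|K_{li}|$. Lemma 5 and $W\ge0$ then give

$$W(K_{ii},K_{li})+W(K_{ll},K_{il})\ge\tfrac1{25}|K_{li}|^2+\tfrac15\operatorname{Re}(K_{li}^2).$$

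Summing with the weights $\mu_i\mu_l$ and using (6.1), we obtain $\sum_{i,l}\mu_i\mu_lW(K_{ii},K_{li})\ge e/50$. By (6.2),

$$\sum_i\mu_iK_{ii}^2\,\delta_i\le0.49\,e.$$

By Cauchy–Schwarz, $\sum_i\mu_iK_{ii}^2\ge e^2$. Hence some $i$ with $K_{ii}>0$ has $\delta_i\le0.49/e$. □

### 6.2 The General Bound

**Theorem 4.** *Let $\mathbf A$ be a complex matrix with at most $m$ rows and a nonzero null space, and let $I$ be a nonempty set of independent columns. Then $\kappa_{m+1}=\kappa$, and*

$$\kappa\le(3m/k)^{0.49}\,\kappa_k\qquad\text{for }1\le k\le m.$$

*Proof.* We may assume $\kappa>0$. Choose unimodular numbers $u_i$ so that the functional $g(\mathbf x)=\sum_{i\in I}u_ix_i$ equals $\|\mathbf x\|_I$ at a maximizer of Definition 1. Since $|g(\mathbf x)|\le\|\mathbf x\|_I$ for all $\mathbf x$, the minimum of $\|\mathbf x\|_{I^c}$ over null vectors with $g(\mathbf x)=1$ is $1/\kappa$.

For a null vector with $g(\mathbf x)=1$, define

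$$S=\operatorname{supp}\mathbf x\setminus I,\qquad H=\{\mathbf h:\ \mathbf A\mathbf h=0,\ g(\mathbf h)=0,\ \operatorname{supp}\mathbf h\subset I\cup S\},\qquad e=\dim H.$$

Then $\nu_{\mathbf A}(\operatorname{supp}\mathbf x)\le e+1$, and counting equations gives $e\ge|S|-m$. The columns in $I$ are independent, so $S$ is nonempty and a vector of $H$ is determined by its entries on $S$. Hence

$$V=\{(h_i/x_i)_{i\in S}:\mathbf h\in H\}$$

has dimension $e$. With $\mu_i=|x_i|/\|\mathbf x\|_{I^c}$, and with $v\in V$ corresponding to $\mathbf h$,

$$\|\mathbf x+\mathbf h\|_{I^c}=\|\mathbf x\|_{I^c}\sum_{i\in S}\mu_i|1+v(i)|.\tag{6.3}$$

Call $\mathbf x$ *stationary* if it minimizes $\|\cdot\|_{I^c}$ on $\mathbf x+H$. Differentiating (6.3) along $\mathbf h$ and $j\mathbf h$ then shows that $\sum_i\mu_iv(i)=0$ on $V$. Replacing any $\mathbf x$ by a minimizer on $\mathbf x+H$ makes it stationary, and increases neither its norm nor $e$.

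First, we use the classical Carathéodory argument. Take a global minimizer with the smallest $|S|$. If $2e>|S|$, some nonzero $v\in V$ is real valued. By (6.3) the norm stays constant along this direction until an entry vanishes, which contradicts the choice of $S$. Thus

$$2e\le|S|\le e+m,\qquad\text{so}\qquad e\le m,\quad|S|\le2m.\tag{6.4}$$

This proves $\kappa_{m+1}=\kappa$.

Second, suppose that $\mathbf x$ is stationary with $e\ge k$. Lemma 6 gives an $\mathbf h\in H$ that cancels an entry in $S$ and multiplies the norm by at most $1+0.49/e$. The vector $\mathbf h$ is nonzero at the cancelled entry, so the dimension $e$ strictly decreases. We restore stationarity and repeat until $e\le k-1$. The total factor is at most

$$\prod_{e=k}^m\left(1+\frac{0.49}e\right)\le\left(\frac{m+1/2}{k-1/2}\right)^{0.49}\le\left(\frac{3m}k\right)^{0.49},$$

where we used $1/e\le\log\frac{e+1/2}{e-1/2}$. The final vector has $\|\mathbf x\|_I\ge1$ and $\nu_{\mathbf A}(\operatorname{supp}\mathbf x)\le k$, which proves the bound. □

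### 6.3 The Two Bounds Together

Let $\Gamma(m,k)$ be the supremum of $\kappa/\kappa_k$ over all linear arrays with $m'\le m$ sensors, all grids with an $m'$-ambiguous steering matrix, and all sets $I$ as in Definition 1.

**Theorem 5.** *For $m\ge2$ and $1\le k\le m$,*

$$\frac1{54}\left(\frac mk\right)^{\beta}\le\Gamma(m,k)\le\left(\frac{3m}k\right)^{0.49}.$$

*In particular, the error factor stays bounded if and only if $m/k$ does.*

*Proof.* The upper bound is Theorem 4. For the lower bound, take $R=2$ and let $P$ be the largest power of four with $2P\le m$. Put $t=(P/4k)^\beta$. Since $P>m/8$ and $32^\beta<1.601$, we have $t>(m/k)^\beta/1.601$.

If $t<30$, the claimed lower bound is less than $1$, and there is nothing to prove. Otherwise, let $M$ be the largest odd integer not exceeding $t/6$. Then $M\ge5$ and $t/6<M+2\le7M/5$. Theorem 3 applies and gives a pair with $\kappa_k<1$ and

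$$\kappa>\frac M4>\frac{5t}{168}>\frac1{54}\left(\frac mk\right)^\beta.\qquad\square$$

We end by showing that the loss of basic solutions follows a power law. Let $B(m)$ be the supremum, over solvable complex systems $\mathbf A\mathbf s=\mathbf b\ne0$ with $m$ equations, of the least $\ell_1$ norm of a basic solution divided by the optimal value of (3.1).

**Theorem 6.** *There is a constant $\beta_*\in[\beta,0.49]$ such that $B(m)=m^{\beta_*+o(1)}$.*

*Proof.* Append $\mathbf b$ to $\mathbf A$ as a new column, and let $I$ consist of this column. Then $1/\kappa$ is the optimal value, and $1/\kappa_1$ is the least norm of a basic solution. Theorem 4 gives $B(m)\le(3m)^{0.49}$.

Let $G(N)$ be the same supremum over systems with at most $N$ unknowns. Removing redundant equations shows that $G(m)\le B(m)$. By (6.4), some optimal solution has at most $2m$ nonzero entries. Deleting the other columns keeps the optimum and creates no new basic solutions, so $B(m)\le G(2m)$.

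Next, take two systems $(\mathbf A,\mathbf b)$ and $(\mathbf A',\mathbf b')$ with $N$ and $N'$ unknowns. Impose on $\mathbf s^{(1)},\dots,\mathbf s^{(N)}\in\mathbb C^{N'}$ the conditions

$$\mathbf A'\mathbf s^{(i)}=t_i\mathbf b'\quad(i=1,\dots,N),\qquad\mathbf A\mathbf t=\mathbf b.$$

Since $\mathbf b'\neq0$, each $t_i$ is a linear function of $\mathbf s^{(i)}$. This is therefore a linear system in $NN'$ unknowns, and its optimal value is the product of the two optimal values.

Consider a basic solution of this system. For each $t_i\ne0$, the vector $\mathbf s^{(i)}/t_i$ is basic for $(\mathbf A',\mathbf b')$, since a null vector within its support could be padded with zeros. The vector $\mathbf t$ is basic for $(\mathbf A,\mathbf b)$, since a null vector $\boldsymbol\tau$ within its support would lift to the blocks $\tau_i\mathbf s^{(i)}/t_i$. It follows that $G(NN')\ge G(N)G(N')$.

As $G$ is nondecreasing, $G(N)\ge G(N_0)^{\lfloor\log N/\log N_0\rfloor}$ for every $N_0\ge2$. Hence $\log G(N)/\log N$ converges to its supremum $\beta_*$. Theorem 2 gives $\beta_*\ge\beta$, and the first paragraph gives $\beta_*\le0.49$. □

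## 7 CONCLUSION

We examined how far the finite consistency test of (Panahi 2010) can be carried beyond the uniform array. The analysis shows the following.

- The test is exact for symmetric arrays, so the findings of that work for the uniform array are not affected.
- On nonuniform linear arrays it can underestimate the null space ratio by a factor of order $m^{0.135}$, even for two sources and an $m$-ambiguous matrix.
- Allowing $o(m)$ additional nonzero entries does not repair it. A bounded worst-case error requires a number proportional to $m$, and $2m+1$ entries in total give the exact answer.
- The best basic solution of a complex $\ell_1$ problem loses a polynomial factor in the worst case, with an exponent strictly between $0$ and $1/2$.

### 7.1 Suggestions For Future Work

Our lower and upper exponents do not match, and the arrays above are designed to be difficult. Three questions remain open.

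- Is $\beta_*=\beta$? By the proof of Theorem 6, a single system with $N$ unknowns and a loss above $N^\beta$ would show that it is not.
- Is the error of the test bounded for randomly thinned arrays?
- Theorem 1 concerns the test only. How much can a basic solution of (3.1) lose on a uniform array with complex data and an arbitrary grid?
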